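# Smoothing the MAP Labeling LP at Rate $1/\sqrt{\epsilon}$ with Linear-System Iterations, and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov's scheme solves the LP relaxation of the MAP labeling problem at rate $O(1/\epsilon)$. We ask which rate is possible when an iteration may be any efficiently parallelizable computation. Let $\delta$ be the error per edge of a pairwise model with $k$ labels and potentials in $[0,1]$. We give a smoothing method that reaches a certified duality gap of this size in $O(k\delta^{-1/2}\log^2(2k/\delta))$ iterations on every graph, independently of its size and degrees. An iteration solves one sparse linear system.

We then show that the exponent $1/2$ is optimal, even for three labels and maximum degree three, and that the exponent $1$ cannot be improved when the number of labels is unrestricted. These lower bounds concern Boolean circuits of quasi-polynomial size whose depth depends polylogarithmically on the model size. They assume that some polynomial-time problem requires polynomial depth from circuits of quasi-polynomial size.

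## 1. Introduction

**Problem** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph without isolated nodes. Each node $v$ has a set $\mathcal X_v$ of at most $k$ labels. MAP labeling minimizes the energy

$$E(x)=\sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v).$$

All potentials are finite and scaled to $[0,1]$. The *local polytope* $\mathcal L(\mathcal G)$ consists of probability distributions $\mu_v$ and $\mu_{uv}$ such that $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. The standard relaxation is

$$P^*=\min_{\mu\in\mathcal L(\mathcal G)}\langle\theta,\mu\rangle\le\min_xE(x). \tag{1}$$

For $0<\delta\le1$, a *$\delta$-solution* is a point of $\mathcal L(\mathcal G)$ together with a dual lower bound, with a gap of at most $\epsilon=\delta|\mathcal E|$ between their values.

**Background and Motivation** Jojic et al. [13] and Savchynskyy, Schmidt, Kappes and Schnörr [21] applied Nesterov's smoothing [18] to Lagrangian decompositions of (1). The latter authors adapted the smoothing during the run. They also recovered feasible primal points from transportation problems, which gives a sound stopping rule.

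With bounded degrees, label sets and subproblems, Nesterov's scheme needs $O(1/\delta)$ iterations. Accelerated message passing [14] also builds on entropy smoothing. Area convexity [22, 11] gives rate $1/\delta$ for the related box-simplex games, with only logarithmic dependence on the dimension.

Methods that solve linear systems can have a better dependence on precision. Examples are interior point methods [16], reweighted least squares [6] and ball acceleration [2]. In our normalization, however, their iteration bounds grow polynomially with the size of the problem. To our knowledge, no size-independent bound with an exponent below $1$ was known for (1) on general graphs.

Nor was it known that such a bound is impossible. Nesterov's scheme is optimal among black-box first-order methods, but a graphical model is given explicitly. Problem (1) is as hard as general linear programming [19], which is P-hard [5]. The usual simulation of a circuit by an LP, however, loses a constant factor of precision per layer. It therefore accounts for only about $\log(1/\delta)$ sequential steps.

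**Contribution** We prove three bounds.

(i) A $\delta$-solution can be computed in $O(k\delta^{-1/2}\log^2(2k/\delta))$ iterations, each solving one linear system (Theorem 1). This result is unconditional.

(ii) Under Hypothesis S of Section 4, no method has parallel time $\delta^{-1/2+\eta}$ with $\eta>0$, even for three labels and maximum degree three.

(iii) Under the same hypothesis, no method has parallel time $\delta^{-1+\eta}$ for unrestricted label sets.

In (ii) and (iii), a method may use quasi-polynomial work, and its parallel time may include polylogarithmic factors in the model size. No oracle model is assumed.

Two ideas lead to these results.

(a) Regularizing both the primal and the dual problem uniformly, each with strength $\delta$, gives condition number $\delta^{-2}$. By complementarity, each coordinate can tolerate a much stronger regularization on at least one side. We estimate the right balance for every coordinate and obtain condition number $O(k^2/\delta)$.

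(b) An interactive proof for a circuit of depth $T$ can be written as a graphical model. Nodes are the verifier's random states and labels are the prover's messages. The loss of precision is then additive over the layers.

Our bounds concern iterations and parallel time. The sequential cost of (i) depends on the linear solver, and we claim no sequential speed-up on general graphs. Proofs are collected in Section 6.

## 2. Description of the Algorithm

**Decomposition and Relaxation** We decompose the model into its edges and set

$$c_{uv}(x_u,x_v)=\frac13\left(\theta_{uv}(x_u,x_v)+\frac{\theta_u(x_u)}{\deg u}+\frac{\theta_v(x_v)}{\deg v}\right)\in[0,1].$$

In Sections 2 and 3, $\mu\in\mathbb R^n$ collects the edge tables only, so $n\le k^2|\mathcal E|$. Let $\mathcal A$ be the affine space of real vectors $\mu$ whose tables sum to one and agree in their marginals at every node. Then

$$P^*=3\min\{\langle c,\mu\rangle:\mu\in\mathcal A,\ \mu\ge0\}.$$

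Write $\mathcal A=\mu^0+\mathcal M$, where $\mu^0$ consists of uniform distributions and $\mathcal M$ is a linear space. The reparametrized potentials form the affine space $\mathcal B=c+\mathcal M^\perp$. For $\mu\in\mathcal A$ and $s\in\mathcal B$,

$$\langle c,\mu\rangle=\langle c-s,\mu^0\rangle+\langle s,\mu\rangle. \tag{2}$$

Hence every $s\in\mathcal B$ gives the Lagrangian lower bound

$$U(s)=\langle c-s,\mu^0\rangle+\sum_{uv\in\mathcal E}\min s_{uv}\le P^*/3. \tag{3}$$

Products, quotients and functions of vectors are taken coordinatewise. For a positive vector $w$, put $\|a\|_w^2=\sum_i a_i^2/w_i$. In this norm, $\mathcal M$ and $w\mathcal M^\perp$ are orthogonal complements. Every $b\in\mathbb R^n$ therefore has a unique *splitting*

$$b=\mu+ws,\qquad\mu\in\mathcal A,\quad s\in\mathcal B. \tag{4}$$

Computing it means solving one system with matrix $A\operatorname{diag}(w)A^\top$, where $A$ is the sparse constraint matrix of $\mathcal A$.

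**Problem Smoothing** Fix a smoothing parameter $0<\rho\le1/8$ and weights $w\in[\rho,1/\rho]^n$. We replace the optimality conditions $\mu\ge0$, $s\ge0$, $\mu s=0$ by the requirement that $\mu=M(y)$ and $s=S(y)$ for some $y>0$, where

$$M(y)=2\rho\left(y-\frac{\rho w}{y}\right),\qquad S(y)=2\rho\left(\frac1y-\frac{\rho y}{w}\right). \tag{5}$$

These are the optimality conditions of the problem

$$\min_{\mu\in\mathcal A}\ \langle c,\mu\rangle+\sum_i\varphi_i(\mu_i),\qquad\text{where }\varphi_i'(M_i(y))=-S_i(y). \tag{6}$$

Differentiating (5) gives $\rho/w_i\le\varphi_i''\le1/(\rho w_i)$. Thus (6) has condition number at most $\rho^{-2}$ in the norm $\|\cdot\|_w$, whatever the weights.

For $w=1$, the curve (5) is a regularized smoothing of complementarity of the kind used by Huang, Han and Chen [10]. The new ingredients are the rule for choosing $w$ and the resulting error bound.

**Iterative Optimization** Define

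$$\begin{aligned}a(y)&=M(y)-wS(y)=2\rho(1+\rho)(y-w/y),\\ b(y)&=M(y)+wS(y)=2\rho(1-\rho)(y+w/y).\end{aligned}$$

Each coordinate of $a$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. It is inverted by solving a quadratic equation.

**Algorithm 1** *Given $w$, start with $y=1$ and repeat:*

1. *Compute the splitting $b(y)=\hat\mu+w\hat s$.*
2. *Set $r=\hat\mu-M(y)$. If $\|r\|_w\le\rho^3\sqrt n$, return $(\hat\mu,\hat s,y)$.*
3. *Choose a new $y>0$ with $\|a(y)-(\hat\mu-w\hat s)\|_\infty\le\rho^5$.*

**Lemma 1** *Algorithm 1 stops after at most $1+\lceil3\rho^{-1}\ln(1/\rho)\rceil$ iterations.*

This is a Peaceman–Rachford iteration. Like Nesterov's scheme, it depends on the square root of the condition number [8]. A related undamped fixed-point equation, with one matrix per phase, is used by Jiang, Kyng and Zöcklein [12]. Acceleration combined with exact projections was applied to flow problems in [15].

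**Selecting the Smoothing Weights** The parameter $\rho$ stays fixed. Only the weights change.

**Algorithm 2** *Start with $\mu=\mu^0$, $s=c$ and $w=1$. Repeat the following phase:*

1. *Run Algorithm 1 with weights $w$, obtaining $(\hat\mu,\hat s,y)$.*
2. *Set $\mu\leftarrow(\mu+\hat\mu)/2$ and $s\leftarrow(s+\hat s)/2$.*
3. *Set $w\leftarrow\min\{1/\rho,\max\{\rho,y\}\}$.*

The iterates stay in $\mathcal A$ and $\mathcal B$ but may have negative entries. Writing $t_+=\max\{t,0\}$, we measure progress by

$$\Gamma=\langle\mu,s\rangle+2\|(\rho w-\mu)_+\|_1+2\|(\rho/w-s)_+\|_1. \tag{7}$$

**Lemma 2** *A phase of Algorithm 2 replaces $\Gamma$ by a value $\Gamma'\le\Gamma/2+9\rho^2n$.*

A phase thus takes about $1/\rho$ iterations, while the remaining error per coordinate is of order $\rho^2$.

## 3. Stopping Criterion

As in [21], we repair the node marginals first and then treat each edge separately. For $\mu\in\mathcal A$, take the positive part of each node marginal and normalize it to a distribution $\bar\mu_v$. On each edge $uv$, proceed as follows.

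1. Take the positive part of $\mu_{uv}$ and scale its rows down to have sums $\bar\mu_u$.
2. Scale down to $\bar\mu_v$ those columns whose sums exceed it.
3. If step 2 removed mass $\nu'>0$, add the outer product of the row and column deficits, divided by $\nu'$.

Call the result $\chi(\mu)$. The edge step is the rounding of [1]. Solving the transportation problems exactly, as in [21], can only lower the cost.

**Lemma 3** *For $\mu\in\mathcal A$, $s\in\mathcal B$ and $w>0$, the point $\chi(\mu)$ is feasible and $\langle c,\chi(\mu)\rangle-U(s)\le\Gamma$.*

We stop Algorithm 2 as soon as

$$3\big(\langle c,\chi(\mu)\rangle-U(s)\big)\le\delta|\mathcal E|. \tag{8}$$

**Theorem 1** *Consider any pairwise model with at most $k$ labels per node and potentials in $[0,1]$. Let $\rho$ be the largest power of two not exceeding $\sqrt\delta/(8k)$. Algorithm 2 meets (8) within $2\log_2(1/\rho)$ phases. It therefore computes a $\delta$-solution by solving*

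$$O\!\left(\frac{k}{\sqrt\delta}\log^2\frac{2k}{\delta}\right)$$

*linear systems, which involve only $O(\log(2k/\delta))$ different matrices.*

*For a given graph and rational potentials, each iteration can be carried out by a Boolean circuit of size polynomial, and depth polylogarithmic, in the input length and $1/\delta$.*

## 4. Lower Bounds

**Model of Computation** Circuits have fan-in two, and their size includes the inputs. The size $n$ of a graphical model is the total number of entries in its edge tables. *Quasi-polynomial in $N$* means $2^{(\log N)^{O(1)}}$.

A *method of depth $d(\delta)$* for a class of models provides a circuit for each graph, choice of label sets and $\delta$. The circuit reads potentials with values in $\{0,1\}$ and outputs a number in

$$\big[P^*-\delta|\mathcal E|,\ \min_xE(x)+\delta|\mathcal E|\big]. \tag{9}$$

Its size must be quasi-polynomial in $n/\delta$, and its depth at most $d(\delta)\log^{O(1)}(2n/\delta)$.

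This definition allows arbitrary preprocessing of the graph. It covers any algorithm that performs $d(\delta)$ efficiently parallelizable iterations. The width of (9) also admits algorithms that use tighter relaxations. For fixed $k$, Theorem 1 gives a method of depth $\delta^{-1/2}$.

If $\mathrm P=\mathrm{NC}$, then (1) can be solved in polylogarithmic depth. An unconditional lower bound would therefore separate these classes. We use the following assumption.

**Hypothesis S** *There are a language in $\mathrm P$ and a constant $\gamma>0$ such that the language has no circuits of quasi-polynomial size and depth $O(N^\gamma)$, where $N$ is the input length.*

This is stronger than $\mathrm P\ne\mathrm{NC}$. It holds, for example, if repeated modular squaring [20] is inherently sequential against circuits of quasi-polynomial size.

**Encoding Circuits** The reduction itself is unconditional.

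**Theorem 2** *Fix an integer $\ell\ge2$. Let $C$ be a one-output circuit of size at most $2^m$ and depth $T$. There are two graphical models of size $2^{O(m^2)}$ with the following properties. Their graphs and label sets do not depend on the input of $C$. Each value of a potential lies in $\{0,1\}$ and is computable from that input in size $2^{O(m)}$ and depth $O(m)$. If $C$ outputs $1$, then $\min_xE(x)=0$. If $C$ outputs $0$, then $P^*\ge\delta|\mathcal E|$. Here:*

*(a) the first model has $O(T^{1+3/\ell}m^{\ell+3})$ labels and $1/\delta=O(Tm)$;*

*(b) the second model has at most three labels, maximum degree three, and $1/\delta=O(T^{2+4/\ell}m^{\ell+5})$.*

*The constants depend only on $\ell$.*

The proof uses the sum-check protocol [17] in the layered form of Goldwasser, Kalai and Rothblum [9]. The link between public-coin verifiers of small space and linear programming goes back to Condon [3]; see also [7].

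The exponent in (b) needs an additional idea. Using the protocol directly requires a field with more than $T$ elements and several field elements per message, which gives too many labels. We use a field of size about $T^{1/\ell}$ and keep a sliding window of $\ell$ claims. A cheating prover must then be lucky $\ell$ times in a row, while a message has only $\ell+3$ field elements.

**Theorem 3** *Assume Hypothesis S and let $0<\eta<1/2$. There is no method of depth $\delta^{-1/2+\eta}$ for models with at most three labels and maximum degree three. There is no method of depth $\delta^{-1+\eta}$ for models with unrestricted label sets.*

The two sides of the paper also show that acceleration is optimal for the explicit smooth problem (6). Let $\kappa=\rho^{-2}$ be the bound on its condition number. Suppose Algorithm 1 could be replaced by circuits of quasi-polynomial size that pass the same test in depth $\kappa^{1/2-\eta}$, up to polylogarithmic factors. Lemma 2 uses only that test. Algorithm 2 would then be a method of depth $\delta^{-1/2+\eta}$ for three labels, contradicting Hypothesis S.

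## 5. Conclusion

Choosing the smoothing separately for every coordinate reduces the iteration count for the MAP relaxation from $1/\delta$ to about $1/\sqrt\delta$ when the number of labels is fixed. The price is one linear system per iteration. Under Hypothesis S, the exponent $1/2$ is optimal in the model of Section 4 for every fixed $k\ge3$. Under the same hypothesis, no method improves on Nesterov's exponent while depending only polylogarithmically on the number of labels and the size of the graph.

Three questions remain open. We have not determined the best joint dependence on $k$ and $\delta$. Our reduction has quasi-polynomial size, and a polynomial one would weaken the hypothesis needed against methods with polynomial work. Finally, our hard models are not grids, so the lower bounds say nothing about that case.

## 6. Proofs

### 6.1. Proof of Lemma 1

Let $R$ map $b=\mu+ws$ to $\mu-ws$, using the splitting (4). Since $\mathcal M$ and $w\mathcal M^\perp$ are orthogonal, $R$ preserves distances in $\|\cdot\|_w$. In each coordinate,

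$$\left|\frac{db}{da}\right|=\frac{1-\rho}{1+\rho}\cdot\frac{|y^2-w|}{y^2+w}\le\vartheta:=\frac{1-\rho}{1+\rho}\le e^{-2\rho}.$$

Hence the map $F$ defined by $F(a(y))=R(b(y))$ is a $\vartheta$-contraction.

From $\hat\mu+w\hat s=M(y)+wS(y)$ we obtain

$$\hat\mu=M(y)+r,\qquad\hat s=S(y)-r/w. \tag{10}$$

Let $a^t$ and $r^t$ be the values of $a(y)$ and $r$ after $t$ updates. By (10), $2r^t=F(a^t)-a^t$. Step 3 gives $a^{t+1}=F(a^t)+e^t$ with $\|e^t\|_w\le\rho^{9/2}\sqrt n$. Therefore

$$2r^{t+1}=F(a^{t+1})-F(a^t)-e^t,\qquad a^{t+1}-a^t=2r^t+e^t,$$

and so $\|r^{t+1}\|_w\le\vartheta\|r^t\|_w+\rho^{9/2}\sqrt n$.

The entries of $\mu^0\pm wc$, $a(1)$ and $b(1)$ are bounded in absolute value by those of $1+w$. Since $R(\mu^0+wc)=\mu^0-wc$, the triangle inequality gives

$$\|2r^0\|_w\le4\|1+w\|_w\le8\sqrt{n/\rho}.$$

Finally, $1/(1-\vartheta)\le1/\rho$. For $t\ge3\rho^{-1}\ln(1/\rho)$ and $\rho\le1/8$ we conclude that

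$$\|r^t\|_w\le(4\rho^{11/2}+\rho^{7/2})\sqrt n\le\rho^3\sqrt n.\qquad\blacksquare$$

### 6.2. Proof of Lemma 2

Let $w$ be the weights used in the phase, and let $y$ and $r$ be the final values in Algorithm 1. Primes denote values after the phase. Put

$$\alpha=\rho/w,\quad\beta=\rho w,\quad p=2\rho y,\quad q=2\rho/y,\quad Z=\sum_i(\alpha_ip_i^2+\beta_iq_i^2).$$

Then $M(y)=p-\beta q$, $S(y)=q-\alpha p$, $pq=4\rho^2$ and $\alpha\beta=\rho^2$. We show that $Z$ enters the first term of (7) negatively and pays for the other two terms.

**The inner product** Expanding gives $\langle M(y),S(y)\rangle=4\rho^2(1+\rho^2)n-Z$. By (10),

$$\langle\hat\mu,\hat s\rangle=\langle M(y),S(y)\rangle-\sum_i\frac{r_ia_i(y)}{w_i}-\|r\|_w^2.$$

Since $a(y)=(1+\rho)(p-wq)$, we have $\|a(y)\|_w^2\le4Z/\rho$. Thus

$$\Big|\sum_i\frac{r_ia_i(y)}{w_i}\Big|\le\frac\rho8\|a(y)\|_w^2+\frac2\rho\|r\|_w^2\le\frac Z2+2\rho^5n.$$

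It follows that $\langle\hat\mu,\hat s\rangle\le6\rho^2n-Z/2$. By (2), the inner product is an affine function on $\mathcal A\times\mathcal B$. Hence

$$\langle\mu',s'\rangle\le\tfrac12\langle\mu,s\rangle+3\rho^2n-Z/4. \tag{11}$$

**The penalty terms** Step 3 of Algorithm 2 ensures $w'\le y+\rho$ and $1/w'\le1/y+\rho$. Using $2\mu'=\mu+p-\beta q+r$ and $q\le1+q^2/4$, we obtain

$$2(\rho w'-\mu')\le\beta q-\mu-r+2\rho^2\le(\beta-\mu)_++\tfrac14\beta q^2+|r|+2\rho^2.$$

In the same way,

$$2(\rho/w'-s')\le(\alpha-s)_++\tfrac14\alpha p^2+|r|/w+2\rho^2.$$

The right-hand sides are nonnegative, so they also bound the positive parts of the left-hand sides. By Cauchy–Schwarz, both $\|r\|_1$ and $\|r/w\|_1$ are at most $\sqrt{n/\rho}\,\|r\|_w\le\rho^2n$. Summing over coordinates bounds the two penalty terms of $\Gamma'$ by

$$\|(\beta-\mu)_+\|_1+\|(\alpha-s)_+\|_1+Z/4+6\rho^2n.$$

Adding (11) proves the lemma. $\blacksquare$

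### 6.3. Proof of Lemma 3

Fix an edge and let $\nu=\|(-\mu_{uv})_+\|_1$. The table $(\mu_{uv})_+$ has mass $1+\nu$ and costs at most $\nu$ more than $\mu_{uv}$.

Its row sums dominate the positive part of the marginal at $u$. That positive part has mass at least one, so it dominates $\bar\mu_u$. Likewise, the column sums dominate $\bar\mu_v$, and their total excess is $\nu$.

Step 1 is therefore possible and leaves mass one. Step 2 removes mass $\nu'\le\nu$. Neither step increases the cost. Step 3 restores both marginals at a cost of at most $\nu'$. So $\chi(\mu)$ is feasible and

$$\langle c,\chi(\mu)\rangle\le\langle c,\mu\rangle+2\|(-\mu)_+\|_1.$$

By (2) and (3), $\langle c,\mu\rangle-U(s)\le\langle\mu,s\rangle+\|(-s)_+\|_1$. Combining the two inequalities bounds the gap by $\Gamma$. $\blacksquare$

### 6.4. Proof of Theorem 1

Initially $\Gamma\le|\mathcal E|+4\rho n\le2n$. By Lemma 2, after $j$ phases we have $\Gamma\le2^{1-j}n+18\rho^2n$. For $j=2\log_2(1/\rho)$ this is $20\rho^2n$. Lemma 3 then bounds the left-hand side of (8) by

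$$60\rho^2k^2|\mathcal E|\le\delta|\mathcal E|.$$

Lemma 1 gives the number of linear systems. The matrix changes only between phases.

It remains to consider precision. The proof of Lemma 1 bounds each increment $a^{t+1}-a^t$, and the number of increments, by a polynomial in $n/\rho$. Hence all entries of $y$ and $1/y$ are polynomially bounded in $n/\rho$. The tolerance in step 3 can therefore be met with $O(\log(n/\rho))$ bits per entry of $y$. The same number of bits suffices for $w$.

Everything else can be computed exactly with rationals of polynomial length. Arithmetic, iterated sums, comparisons and matrix inversion have Boolean circuits of polynomial size and polylogarithmic depth [4]. Redundant rows of $A$ depend only on the graph and label sets, and are removed in advance. $\blacksquare$

### 6.5. Proof of Theorem 2

The proof has four steps:

i) we describe a protocol that checks the circuit;

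ii) we write the protocol as a graphical model;

iii) we turn a point of the local polytope into a prover and bound its success probability;

iv) we reduce the number of labels to three.

**Arithmetization** Changing $m$ and $T$ by constant factors, we may assume that $C$ has layers $0,\dots,T$, each indexed by $\{0,1\}^m$. Layer $0$ holds the input, padded with constants. The other layers consist of NAND gates,

$$V_t(x)=1-V_{t-1}(l_t(x))\,V_{t-1}(r_t(x)),$$

and every gate of layer $T$ equals the output.

Put $J=\ell T$. Let $Q$ be the smallest power of two with $Q\ge\ell(3m+2)(2J)^{1/\ell}$, and let $\mathbb F$ be the field with $Q$ elements. Then

$$\pi:=\ell(3m+2)/Q\quad\text{satisfies}\quad J\pi^\ell\le1/2. \tag{12}$$

Over $\mathbb F$, with sums taken over $x\in\{0,1\}^m$, define

$$\operatorname{eq}(z,x)=\prod_{i=1}^m\big(z_ix_i+(1-z_i)(1-x_i)\big),\qquad\tilde V_t(z)=\sum_x\operatorname{eq}(z,x)V_t(x),$$

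$$W_t(z,\xi,\xi')=\sum_x\operatorname{eq}(z,x)\operatorname{eq}(\xi,l_t(x))\operatorname{eq}(\xi',r_t(x)).$$

On Boolean arguments, $\operatorname{eq}$ is the indicator of equality. Hence, with sums over Boolean $\xi$ and $\xi'$,

$$\begin{aligned}\tilde V_{t+1}(z)&=\sum_{\xi,\xi'}W_{t+1}(z,\xi,\xi')\big(1-\tilde V_t(\xi)\tilde V_t(\xi')\big),\\ \tilde V_t(z)&=\sum_{\xi,\xi'}\operatorname{eq}(z,\xi)\operatorname{eq}(0,\xi')\tilde V_t(\xi).\end{aligned} \tag{13}$$

The polynomial $\tilde V_T$ is constant and equal to the output.

**Registers and claims** A *register* holds one element of $\mathbb F$. There are two single registers $\zeta,\zeta'$, two blocks $\xi,\xi'$ of $m$ registers, and $\ell+1$ further blocks of $m$ registers. We write $z_j$ for the further block numbered $j\bmod(\ell+1)$. Let $\Omega$ be the set of all assignments $\omega$ to the registers.

For $1-\ell\le j\le J$, put $t(j)=T-\lceil j/\ell\rceil$. *Claim $j$* asserts a value for $\tilde V_{t(j)}(z_j)$. Round $j\ge1$ derives claim $j$ from the *window* of the preceding $\ell$ claims. The true window is

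$$d^j(\omega)=\big(\tilde V_{t(j-i)}(z_{j-i})\big)_{i=1}^{\ell}.$$

It does not depend on the block $z_j$. All entries of $d^1$ equal the output, and $d^{J+1}$ involves only the input layer.

For $1\le i\le\ell$ we have $t(j-i)\in\{t(j),t(j)+1\}$. Define $\Phi_j=\sum_{i=1}^\ell\zeta^{i-1}\Phi_{j,i}$, where

$$\Phi_{j,i}(\xi,\xi',h,h')=\begin{cases}W_{t(j)+1}(z_{j-i},\xi,\xi')(1-hh')&\text{if }t(j-i)=t(j)+1,\\ \operatorname{eq}(z_{j-i},\xi)\operatorname{eq}(0,\xi')\,h&\text{otherwise.}\end{cases}$$

With $K(x)=\operatorname{eq}(\xi,x)+\zeta'\operatorname{eq}(\xi',x)$, put

$$f_j(\xi,\xi')=\Phi_j\big(\xi,\xi',\tilde V_{t(j)}(\xi),\tilde V_{t(j)}(\xi')\big),\qquad\bar f_j(x)=K(x)\tilde V_{t(j)}(x).$$

Both polynomials have degree at most two in each of their variables. By (13) and the definition of $\tilde V$, their sums over Boolean arguments are

$$\sum f_j=\sum_{i=1}^\ell d^j_i\zeta^{i-1},\qquad\sum\bar f_j=\tilde V_{t(j)}(\xi)+\zeta'\tilde V_{t(j)}(\xi'). \tag{14}$$

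**Stages** A *state* consists of a window $d\in\mathbb F^\ell$ and a running value in $\mathbb F$. Round $j$ has the following $3m+2$ stages, each with one designated register. Below, $h,h'\in\mathbb F$, and $g$ is a polynomial of degree at most two.

| Stage | Register | Message | Incoming state | Polynomial |
|---|---|---|---|---|
| opening | $\zeta$ | $(d,h)$ | $(d,\ K(z_{j-1})h)$ | $\sum_i d'_iX^{i-1}$ |
| $2m$ sum stages | those of $\xi,\xi'$ in order | $(d,g)$ | $(d,\ g(0)+g(1))$ | $g$ |
| merging | $\zeta'$ | $(d,h,h')$ | $(d,\ \Phi_j(\xi,\xi',h,h'))$ | $h+h'X$ |
| $m$ sum stages | those of $z_j$ in order | $(d,g)$ | $(d,\ g(0)+g(1))$ | $g$ |

The outgoing window is $d'=(h,d_1,\dots,d_{\ell-1})$ at an opening stage, where $h$ is claim $j-1$. At all other stages it is $d$. The outgoing running value is the listed polynomial evaluated at the designated register.

The opening of round $1$ is special. It has no incoming state and only one admissible message, with $d'=(1,\dots,1)$. The protocol ends with the opening of round $J+1$, so there are $H=(3m+2)J+1$ stages. We write $\operatorname{in}_\sigma(\omega,\cdot)$ and $\operatorname{out}_\sigma(\omega,\cdot)$ for the incoming and outgoing states of stage $\sigma$ as functions of its message.

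The *honest* messages are as follows.

- At the opening of round $j\ge2$, the message is $(d^{j-1},\tilde V_{t(j-1)}(z_{j-1}))$, so that $d'=d^j$. In round $1$ it has $d'=d^1$, which is admissible exactly when the output is $1$.
- At all other stages of round $j$, the window is $d^j$.
- At a sum stage, $g$ is obtained from $f_j$ or $\bar f_j$, respectively. Earlier variables take their register values, the current variable is $X$, and later variables are summed over $\{0,1\}$.
- At the merging stage, $h=\tilde V_{t(j)}(\xi)$ and $h'=\tilde V_{t(j)}(\xi')$.

An honest message never depends on the designated register of its own stage. By (14), for every $\omega$ the honest outgoing state of a stage equals the honest incoming state of the next. We define $\operatorname{in}_{H+1}(\omega)$ to be the honest outgoing state of stage $H$.

**The first model** For each stage $\sigma$, create one node for every assignment to all registers except the designated one. Its labels are the admissible messages. Let $v_\sigma(\omega)$ be the node determined by $\omega$. For each $\omega$, also create a terminal node $v_{H+1}(\omega)$ with a single label.

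For every $\sigma\le H$ and $\omega\in\Omega$, join $u=v_\sigma(\omega)$ to $v=v_{\sigma+1}(\omega)$ with potential

$$\theta_{uv}(x_u,x_v)=\mathbf 1\big[\operatorname{out}_\sigma(\omega,x_u)\ne\operatorname{in}_{\sigma+1}(\omega,x_v)\big].$$

Unary potentials are zero. Consecutive stages have different registers, so there are no parallel edges.

The model has $|\mathcal E|=H|\Omega|$ edges, degrees at most $2Q$, and at most $Q^{\ell+3}$ labels per node. Since $Q=O(mT^{1/\ell})=2^{O(m)}$, its size is $2^{O(m^2)}$.

Only the terminal edges depend on the input, through $\ell$ values of $\tilde V_0$. Since $\mathbb F$ has characteristic two, each bit of these values is a parity of input bits and constants. This gives the stated size and depth for computing a potential.

If the output is $1$, the honest messages form a labeling of energy zero.

**Soundness** Suppose the output is $0$, and let $\mu\in\mathcal L(\mathcal G)$. Choose $\omega_0$ uniformly. Obtain $\omega_\sigma$ from $\omega_{\sigma-1}$ by drawing a fresh uniform value for the register of stage $\sigma$. Since $v_\sigma(\omega_{\sigma-1})=v_\sigma(\omega_\sigma)$, the edges indexed by $(\sigma,\omega_\sigma)$ form a path.

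Label this path step by step. The first label is forced. When the path leaves $u$ along $uv$, draw the label of $v$ from $\mu_{uv}$ conditioned on the label of $u$. Each message is thus chosen before the register of its stage is redrawn.

By induction and the marginal constraints, the label at the current node $v$ has law $\mu_v$, conditionally on that node. The label pair on the current edge $uv$ likewise has law $\mu_{uv}$. Each $\omega_\sigma$ is uniform, so the expected cost of the path is $\langle\theta,\mu\rangle/|\Omega|$. Call a path *clean* if its cost is zero. Then

$$\Pr[\text{the path is not clean}]\le\langle\theta,\mu\rangle/|\Omega|. \tag{15}$$

Call a window, value or polynomial *wrong* if it differs from the honest one. Consider any clean history up to and including the opening message of round $j\le J$, and suppose its outgoing window is wrong. We claim that, conditionally on this history,

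$$\Pr[\text{the path stays clean up to the next opening message, and claim }j\text{ is correct}]\le\pi. \tag{16}$$

Indeed, the opening polynomial is wrong. A wrong polynomial and its honest counterpart have degree at most $\ell$, and both are fixed before the register is redrawn. They therefore agree at the new value with probability at most $\ell/Q$.

If they disagree and the next edge has cost zero, the next incoming value is wrong. At a sum or merging stage, this value is determined by $\omega$ and the polynomial, so that polynomial is wrong too. At the next opening, the incoming value is $K(z_j)h$, so the claim $h$ is wrong. A union bound over the $3m+2$ stages proves (16).

On a clean path, the final window is correct, whereas all $\ell$ initial claims are wrong. The correctness of claim $j$ does not change while it remains in the window, because $z_j$ is not redrawn in rounds $j+1,\dots,j+\ell$.

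Let $j^*$ be the first index for which claims $j^*-\ell+1,\dots,j^*$ are all correct. Then $\ell\le j^*\le J$. By minimality, each of these $\ell$ rounds starts with a wrong window and produces a correct claim. For a fixed value of $j^*$, applying (16) successively bounds the probability of this event by $\pi^\ell$.

By (12), the path is clean with probability at most $J\pi^\ell\le1/2$. Inequality (15) now gives

$$P^*\ge|\Omega|/2=|\mathcal E|/(2H). \tag{17}$$

Since $H=O(Tm)$, this proves (a).

**Three labels** We encode sums by small gadgets, in the spirit of [19]. A *wire* is a node with labels $\{0,1\}$. Its *value* in the relaxation is the probability of label $1$. There are three gadgets.

- An *equality edge* between two wires charges $1$ for different labels. Its relaxed cost is at least the absolute difference of their values.
- A *pin* is a unary potential charging $1$ for deviating from a prescribed bit.
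- An *adder* is a node with labels $\{\emptyset,L,R\}$, joined to two input wires and one output wire. Its edges charge $1$ unless these wires equal the indicators of $L$, of $R$ and of $\{L,R\}$, respectively. Its relaxed cost is at least the absolute difference between the output value and the sum of the input values.

Longer sums use chains of adders. An empty sum is a wire pinned to $0$.

For each non-terminal node $v$ of the first model and each of its labels, create a path of $\deg v+1$ wires joined by equality edges. Sum the first wires over all labels of $v$, and pin the result to $1$. Assign the remaining wires of each path to the edges at $v$, one per edge.

For each edge $uv$ and each state, form two sums of the wires assigned to this edge. One runs over the labels of $u$ with that outgoing state, and the other over the labels of $v$ with that incoming state. Join the two results by an equality edge. If $v$ is terminal, replace the second sum by a wire pinned to the appropriate bit.

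Only these last pins depend on the input. The new model has at most three labels, maximum degree three, and $|\mathcal E'|=O(Q^{\ell+3}|\mathcal E|)$ edges. A zero-energy labeling of the first model extends to a zero-energy labeling of the second, because each sum then has at most one nonzero term.

Conversely, take a point of the new local polytope with cost $B$. Let $B_v$ and $B_{uv}$ be the costs of the gadgets belonging to $v$ and $uv$, with $B_v=0$ for terminal nodes. Define $\mu_v$ by normalizing the values of the first wires of $v$, choosing any distribution if they all vanish.

The normalization error is bounded by the cost of the pinned sum, and the copying error by the cost of the paths. Hence $\mu_v$ is within $B_v$, in the $\ell_1$ norm, of the wire values assigned to any one incident edge.

Complete these marginals by optimal transportation plans, as in [21]. The optimal cost on $uv$ is the total variation distance between the distributions of the outgoing and incoming states. It is therefore at most $(B_u+B_v+B_{uv})/2$. Degrees in the first model are at most $2Q$, so we obtain a feasible point of that model with cost at most $QB$. By (17),

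$$B\ge\frac{|\mathcal E|}{2HQ}\ge\frac{|\mathcal E'|}{O(HQ^{\ell+4})}=\frac{|\mathcal E'|}{O(T^{2+4/\ell}m^{\ell+5})}.$$

This proves (b). $\blacksquare$

### 6.6. Proof of Theorem 3

Suppose one of the two methods exists, and fix an integer $\ell\ge2/\eta$. Let $C$ have size at most $2^m$, with $m\ge2$, and depth $T$. Apply the method with precision $\delta/3$ to the corresponding model of Theorem 2.

By (9), the result is at most $\delta|\mathcal E|/3$ if $C$ outputs $1$, and at least $2\delta|\mathcal E|/3$ otherwise. One comparison therefore recovers the output of $C$.

For the three-label method, the exponent of $T$ in the resulting depth is

$$(2+4/\ell)(1/2-\eta)\le1-\eta.$$

For the other method it is $1-\eta$. Quasi-polynomial bounds are closed under composition. Thus there is a constant $c_0$ such that every such circuit has an equivalent circuit of size at most $2^{m^{c_0}}$ and depth at most $T^{1-\eta}m^{c_0}$.

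This transformation can be applied to its own output. After any fixed number $i$ of applications, the size is $2^{m^{O(1)}}$ and the depth is $T^{(1-\eta)^i}m^{O(1)}$.

A language in $\mathrm P$ has circuits with $m=O(\log N)$ and $T=N^{O(1)}$. For any $\gamma>0$, a sufficiently large constant $i$ gives circuits of quasi-polynomial size and depth $O(N^\gamma)$. This contradicts Hypothesis S. $\blacksquare$
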